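\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\BRec}{\mathrm{BRec}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PERM}{\mathrm{OPT}^{\mathrm{perm}}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}
\title{Top Arm Identification in Batched Bandits:\\
An Unknown Prior Costs No Samples and Twice the Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
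\maketitle

\begin{abstract}
A screening experiment must pick the best $L$ of $K$ arms with a fixed budget of pulls and a limited number of batches. \citet{cao} design such experiments with a linear program that takes the distribution of the arm means as input. We show that this input is unnecessary when $L$ is large. For Bernoulli arms, a single algorithm with no prior and no extra pulls recovers the same fraction of the top $L$ arms as the Bayes-optimal policy. The difference vanishes as $L\to\infty$, uniformly in the prior, the number of arms and the budget. When $L$ exceeds a polylogarithm of the problem size, the algorithm also matches, on every instance, the best adaptive policy that is told the unordered means. It uses $(2+o(1))R$ batches to compete with $R$-batch policies as $R\to\infty$, and we prove that the factor $2$ cannot be lowered. For fixed $L$ no such algorithm exists, whatever the number of batches.
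\end{abstract}

\section{Introduction}

In the pure exploration version of the multi-armed bandit problem, a learner samples $K$ arms with unknown means $\bmu=(\mu_1,\dots,\mu_K)$ and then recommends the arms that appear best \citep{abm}. When $K$ is large, the usual outcome is a shortlist, such as a set of compounds to retest. Let $J^*$ be the set of the $L$ best arms, and let $\wh J$ be a recommended set of at most $L$ arms. We measure its quality by the \emph{recall}
\[
\Rec(\bmu)=\E|\wh J\cap J^*|/L .
\]
For $L=1$ this is the probability of recommending the best arm. The learner has a budget of $T$ pulls. Time is limited as well: there are $R$ batches, and an arm can be pulled once per batch.

\citet{cao} study this batch model when the means are drawn from a known prior $\pi$. The optimal policy is \emph{peer-dependent}, in that its treatment of one arm depends on the rewards of all the others. They relax the problem to a linear program (LP) for one arm. Its solution is a \emph{peer-independent} policy, which eliminates each arm on the basis of its own rewards. In such a policy the prior takes the place of the peers: it tells each arm how good it has to be.

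The prior is rarely known, and the part that matters is the hardest to learn. The elimination thresholds depend on an upper tail of mass $L/K$, which may be extremely small. An arm from that tail is recognized only after it has passed a screen, while most of the budget is typically spent in the first batches, before any such arm has been seen. The standard remedy is to hedge over elimination schedules, as in Hyperband \citep{hyperband}, which multiplies the budget by logarithmic factors.

This paper determines the price of not knowing $\pi$. For large $L$ the price in samples is zero, and the price in batches is a factor of exactly two. Our algorithm, EBLP (empirical Bayes LP), has two stages. The first spends a vanishing share of the budget on a chain of pilot experiments, each designed from the results of earlier ones. The second solves the estimated LP and applies its solution to every arm.

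\smallskip
\noindent\textbf{Contributions.} We prove three results for Bernoulli arms. None of them assumes a gap, a smoothness or tail condition, or a relation among $K$, $T$ and $R$.
\begin{enumerate}
\item[1)] On every instance $\bmu$, EBLP attains the value of the LP built from the true means, up to $O(\eps)$, once $L$ exceeds a constant depending on $\eps$ alone. It uses at most $T$ pulls and $(2+3\eps)R+\eps^{-O(1)}$ batches (Theorem~\ref{thm:main}).
\item[2)] The LP value is the limit for all peer-dependent policies that know the prior. For polylogarithmically large $L$, it is also the limit for policies that know the exact multiset of means (Theorem~\ref{thm:oracle}). Thus EBLP is asymptotically optimal for every prior and on every instance.
\item[3)] The factor $2$ and the condition $L\to\infty$ are both necessary (Theorem~\ref{thm:lower}).
\end{enumerate}
Taking $R=T$ removes the batch constraint, so 1) and 2) also cover the ordinary fixed-budget problem.

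\subsection{Related Work}

\noindent\textbf{Instance optimality.} \citet{gk} attain the optimal leading constant for a fixed instance as the error probability tends to zero. At moderate error probabilities, the best guarantees we know of lose at least a constant factor. For the best arm, \citet{yao} match the order-oblivious optimum up to a constant factor and an additive term; see also the concurrent work cited there. For the exact top $L$, \citet{clq} lose doubly logarithmic factors. Criteria that tolerate some mistakes are treated, up to logarithms, by \citet{cczz} and \citet{jj}. In Bayesian top-$L$ selection, \citet{gr} obtain half of the best posterior error exponent. Table~\ref{tab:lit} compares some of these results with ours.

With a fixed budget and the error exponent as the criterion, no algorithm is optimal on all instances \citep{cl,degenne,goldberger}. Our results show that the answer is the opposite for the recall of a long shortlist. To our knowledge, they are the first that match an instance-aware adaptive policy at the same budget, uniformly over all instances and budgets.

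\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|cccc|}
\hline
\textbf{Article}&\textbf{Target}&\textbf{Loss against the optimum}&\textbf{Regime}\\ \hline
\citet{gk}&best arm&factor $1+o(1)$ in pulls&fixed instance, error $\to0$\\ \hline
\citet{yao}&best arm&constant factor and additive term&all instances\\ \hline
\citet{clq}&exact top $L$&doubly logarithmic factors&all instances\\ \hline
\citet{gr}&top $L$&factor $2$ in the exponent&fixed instance, $T\to\infty$\\ \hline
\citet{cao}&a good arm&not analyzed&known prior\\ \hline
This paper&recall of top $L$&same pulls, $o(1)$ in recall&all instances, large $L$\\ \hline
\end{tabular}}
\caption{Optimality guarantees in pure exploration. The criteria differ between rows.}
\label{tab:lit}
\end{table}

\noindent\textbf{Batched and Bayesian bandits.} The batch constraint goes back to \citet{jun}, and one-arm relaxations of Bayesian bandits are classical \citep{gm}. Our LP is a fixed-budget variant of the one in \citet{cao}, with early acceptance allowed. The upper bound in Theorem~\ref{thm:oracle}(i) is their aggregation argument, and Lemma~\ref{lem:thr} is a two-sided analogue of their threshold theorem. We prove both in the form needed here.

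\noindent\textbf{Empirical Bayes.} Competing with an oracle that knows the unordered parameters is the compound decision problem of \citet{robbins}. For data collected nonadaptively, \citet{hr} and \citet{gri} compare this oracle with coordinatewise rules, and \citet{guk} treat selection. Theorem~\ref{thm:oracle}(ii) is a comparison of this kind for adaptive sampling.

Our proofs borrow several tools. Parameter-free weights for sequential binomial sampling are due to \citet{gms}; see also \citet{lv}. Layer-by-layer exploration is used in reinforcement learning \citep{du}. Moment matching for binomial mixtures appears in \citet{tkv}. We also use the reverse data processing idea of \citet{pjl}, the splitting device of \citet{nummelin}, and the second moment method for sparse mixtures \citep{dj}.

\section{Linear Programming Framework and Algorithm}

\subsection{Problem Setup}

Arm $j$ produces independent Bernoulli$(\mu_j)$ rewards. The numbers $K,L,T,R$ are positive integers with $L\le K$, and we put
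\[
\alpha=L/K,\qquad t=T/K .
\]
A \emph{$(T,R)$-policy} makes at most $T$ pulls in at most $R$ batches, pulls each arm at most once per batch, and recommends at most $L$ arms. It may randomize, and it may pause an arm and return to it. Ties in $J^*$ are broken uniformly at random, independently of the policy.

The \emph{Bayesian recall} $\BRec(\pi)$ is the expectation of $\Rec(\bmu)$ when the means are drawn independently from $\pi$. We use two benchmarks:
\begin{itemize}
\item $\OPT(\pi)$ is the largest Bayesian recall of a $(T,R)$-policy.
\item $\PERM(\bmu)$ is the largest recall of a $(T,R)$-policy when the entries of $\bmu$ are assigned to the arms in uniformly random order.
\end{itemize}
The maximizing policies may be tailored to $\pi$ and to $\bmu$. We write $\pi_{\bmu}$ for the empirical distribution of the means and $F(f)$ for $\int f\,dF$. Constants in $O(\cdot)$ are absolute, and $\eps>0$ is always smaller than a suitable absolute constant.

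\subsection{The LP in Prior-free Coordinates}\label{sec:lp}

A \emph{rule} pulls one arm up to a randomized stopping time $\tau\le R$ and then accepts or rejects it. Let $h(\mu)$ be its probability of accepting an arm with mean $\mu$. For a finite measure $\pi$ on $[0,1]$, let $\pi^{\rm top}$ be its uppermost part of mass $\alpha$, with an atom split if necessary. If the total mass is below $\alpha$, let $\pi^{\rm top}=\pi$. The \emph{cost}, \emph{size} and \emph{value} of the rule are
\[
\sC_\pi=\int\E_\mu\tau\,d\pi,\qquad \sA_\pi=\pi(h),\qquad \sV_\pi=\pi^{\rm top}(h)/\alpha .
\]
For a prior $\pi$, define
\[
\LP(\pi)=\max\{\sV_\pi:\ \sC_\pi\le t,\ \sA_\pi\le\alpha\}.
\]
To \emph{thin} a rule by $x\in[0,1]$ is to run it with probability $x$ and otherwise reject at once. This multiplies all three quantities by $x$.

Let $H=\min\{R,\lfloor T/(\eps L)\rfloor\}$, so that $\alpha H\le t/\eps$. Define \emph{checkpoints} $0=r_0<\dots<r_M=H$ backwards by $r_i=\lfloor r_{i+1}/(1+\eps)\rfloor$. Put $d_i=r_{i+1}-r_i$, and let $m$ be the last index with $r_m\le\eps^2H$. A \emph{checkpoint rule} stops only at checkpoints and accepts only at checkpoints $i\ge m$.

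Regard the arm's reward sequence as drawn in advance. Let $Z_i$ be the sum of its first $r_i$ terms, and let $F_i$ be the law of $Z_i$ when $\mu\sim\pi$. Define
\begin{align*}
u_i(s)&=\Prob(\text{not rejected at any of the checkpoints }0,\dots,i\mid Z_i=s),\\
a_i(s)&=\Prob(\text{accepted at one of the checkpoints }0,\dots,i\mid Z_i=s),
\end{align*}
and $B_if(s)=\E\{f(Z_{i-1})\mid Z_i=s\}$. By sufficiency, none of these depends on $\mu$ or $\pi$. With the conventions $B_0a_{-1}=0$ and $B_0u_{-1}=1$,
\begin{equation}\label{eq:poly}
B_ia_{i-1}\le a_i\le u_i\le B_iu_{i-1},\qquad a_i=0\ \ (i<m),\qquad a_M=u_M .
\end{equation}
Conversely, every solution of \eqref{eq:poly} comes from a rule: in state $(i,s)$, accept, continue or reject with probabilities proportional to $a_i-B_ia_{i-1}$, $u_i-a_i$ and $B_iu_{i-1}-u_i$. Moreover,
\begin{equation}\label{eq:lin}
\sC_\pi=\sum_{i<M}d_iF_i(u_i-a_i),\qquad
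\sA_\pi=\sum_{i\ge m}F_i(a_i-B_ia_{i-1}),\qquad h(\mu)=\E_\mu a_M(Z_M).
\end{equation}
A checkpoint rule is \emph{monotone} if all $u_i$ and $a_i$ are nondecreasing. The monotone rules form a polytope that does not depend on the prior. The operator $B_i$ preserves monotonicity, because a uniform $s$-subset can be coupled to lie inside a uniform $(s+1)$-subset.

\subsection{A Pilot-based Two-stage Algorithm}

We cannot afford to estimate all of $F_i$. Pilot $i$ therefore chooses a \emph{floor} $\ell_i$ and produces an estimate $\wh F_i$ of $F_i$ on $\{s\ge\ell_i\}$ only. A rule \emph{respects} this floor if it rejects every undecided arm with $Z_i<\ell_i$. Equivalently, $u_i=a_i=B_ia_{i-1}$ below $\ell_i$.

For $i\ge1$ put $i'=\min(i-1,m)$. An \emph{$i$-filter} is a sequence of nondecreasing functions $u_0,\dots,u_{i'}$ such that $0\le u_l\le B_lu_{l-1}$ and $u_l=0$ below $\ell_l$. It eliminates arms at checkpoints $0,\dots,i'$ as described above. The remaining arms \emph{pass} and are pulled until they have $r_i$ rewards. The pass probability and the cost of the filter are
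\begin{equation}\label{eq:filter}
W(s)=\E\{u_{i'}(Z_{i'})\mid Z_i=s\},\qquad
\sum_{l<i'}d_lF_l(u_l)+(r_i-r_{i'})F_{i'}(u_{i'}).
\end{equation}
The filter is \emph{affordable} if this cost, computed with $\wh F_l$ in place of $F_l$, is at most $4t/\eps^2$.

The last pilot also collects $k$ blocks of $n$ fresh rewards from some arms. We consider two tunings:
\[
\text{short: }k=\lceil\eps^{-54}\rceil,\ n=\lceil\eps H/k\rceil;\qquad\qquad
\text{long: }k=1,\ n=H\lceil\eps^{-15}\rceil .
\]
If $H=0$, EBLP recommends $L$ random arms. Otherwise it runs Algorithms~\ref{alg:one} and~\ref{alg:two} with
\[
\omega_i=(r_i/H)^{1/8},\quad \eps_i=\eps^2\omega_i,\quad
\phi_i=\frac{\eps^5\omega_i}{1+kn/H},\quad \eta=\eps^6\,6^{-k},\quad
\psi_b(\mu)=\Prob\{\mathrm{Bin}(n,\mu)\ge b\}.
\]

\begin{algorithm}[H]
\caption{Stage 1: Estimate the LP from pilots}\label{alg:one}
\begin{algorithmic}[1]
\STATE Set $\ell_0=0$ and $\wh F_0=\delta_0$.
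\FOR{$i=1,\dots,m$ in turn, and then for $i=m+1,\dots,M$ simultaneously}
\STATE Let $\ell_i$ be the least $s$ at which some affordable $i$-filter has $W(s)\ge\eps_i$. Choose such a filter, with pass probability $W_i$. If there is none, set $\ell_i=r_i+1$ and use the zero filter.
\STATE Enroll each arm independently with probability $\phi_i$, and run the filter on the enrolled arms.
\STATE Let $\mathcal P_i$ be the set of arms $j$ that pass with reward sum $z_j\ge\ell_i$. Set
$\wh F_i=(K\phi_i)^{-1}\sum_{j\in\mathcal P_i}\delta_{z_j}/W_i(z_j)$.
\ENDFOR
\STATE Set $\wh\gamma(s)=\one\{s\ge\ell_M\}\,\alpha^2/(\alpha+\wh F_M[s,\infty))^2$ and $\wh g(\mu)=\E_\mu\wh\gamma(Z_M)$.
\STATE For $j\in\mathcal P_M$, take $k$ blocks of $n$ pulls, with sums $Y_{j1},\dots,Y_{jk}$. For $0\le b\le n$ and $1\le l\le k$, set
\[
\wh G_{bl}=\frac1{K\phi_M}\sum_{j\in\mathcal P_M}\frac{\wh\gamma(z_j)}{W_M(z_j)}\one\{Y_{j1},\dots,Y_{jl}\ge b\}.
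\]
\STATE Find a measure $\wh\nu$ on $[0,1]$ with $|\wh\nu(\psi_b^l)-\wh G_{bl}|\le10\eta\alpha$ for all $b,l$. Set $d\wh\pi=d\wh\nu/\max(\wh g,\eps^2)$.
\end{algorithmic}
\end{algorithm}

Let $\wh\sC$ and $\wh\sA$ be given by \eqref{eq:lin} with $\wh F_i$ in place of $F_i$. A rule is \emph{admissible} if it is monotone, respects all floors, and has $\wh\sC\le(1+\eps)t$ and $\wh\sA\le(1+\eps)\alpha$.

\begin{algorithm}[H]
\caption{Stage 2: Run the solution of the estimated LP}\label{alg:two}
\begin{algorithmic}[1]
\STATE Find an admissible rule that maximizes $\sV_{\wh\pi}$, and thin it by $1-5\eps$.
\STATE Apply it independently to all $K$ arms, and recommend the accepted arms.
\end{algorithmic}
\end{algorithm}

Every pilot, and also stage 2, uses fresh rewards. Each arm joins at most one of the simultaneous pilots, which is possible since $\sum_i\phi_i<1$. EBLP aborts and recommends the empty set if it is about to exceed $T$ pulls, if it accepts more than $L$ arms, or if $\wh\nu$ does not exist.

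All the optimization steps are linear programs. The measure $\wh\nu$ can be sought on a grid of mesh $\eta/(2kn)$, as noted after \eqref{eq:G}. For fixed $\eps$, these programs have size polynomial in $R$, regardless of $K$.

\section{Theoretical Results}

\subsection{Recall of EBLP}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. For all $K,T,R$ and all $\bmu\in[0,1]^K$, EBLP makes at most $T$ pulls and satisfies
\[
\Rec(\bmu)\ge\LP(\pi_{\bmu})-c_0\eps
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The tuning is short and $L\ge\exp(\eps^{-c_0})$. At most $(2+3\eps)R+\eps^{-c_0}$ batches are used.
\item[(ii)] The tuning is long and $L\ge\eps^{-c_0}$. At most $\eps^{-c_0}R$ batches are used.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three facts explain why the required $L$ does not grow with $K$, $T$ or $R$. First, by monotonicity, the filter that reaches the lowest state also reaches all higher states, so one pilot per checkpoint is enough. Second, no rule within the budget reaches a state below the floor with appreciable conditional probability, so those states can be ignored. Third, the absolute accuracy needed at a checkpoint relaxes geometrically as we go back in time, so the failure probabilities have a bounded sum.

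\subsection{Comparison with Informed Policies}

\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(i)] For every prior $\pi$, we have $|\OPT(\pi)-\LP(\pi)|=O(L^{-1/4})$. If the means are drawn independently from $\pi$, then also $\E\,\LP(\pi_{\bmu})\ge\LP(\pi)-O(L^{-1/4})$.
\item[(ii)] For every $\bmu$,
\[
-O(L^{-1/4})\le\PERM(\bmu)-\LP(\pi_{\bmu})\le
O\Big(\big\{\log(2K)\log^3(2R)/L\big\}^{1/6}\Big).
\]
\end{enumerate}
\end{theorem}

The upper bound in (ii) does not follow by aggregating over the peers. A policy that knows the multiset learns about one arm from the others, by noticing which means are still unaccounted for. The proof shows that this information is nearly worthless, even when it is sought adaptively.

\begin{coro}\label{cor}
\begin{enumerate}
\item[(i)] Let $L,R\to\infty$, with $K$ and $T$ arbitrary. For a suitable $\eps\to0$, EBLP uses at most $T$ pulls and $(2+o(1))R$ batches, and
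\[
\sup_\pi\{\OPT(\pi)-\BRec(\pi)\}\le o(1).
\]
If also $L/(\log K\log^3R)\to\infty$, then $\sup_{\bmu}\{\PERM(\bmu)-\Rec(\bmu)\}\le o(1)$.
\item[(ii)] Without a batch constraint, one policy has $\BRec(\pi)\ge\OPT(\pi)-O(L^{-c})$ for all $\pi$, where $c>0$ is absolute.
\end{enumerate}
\end{coro}

Theorem~\ref{thm:oracle} and Corollary~\ref{cor} are proved in Appendix~\ref{app:oracle}.

\subsection{Limits of Adaptation}

Let $\pi^\theta=(1-\alpha)\delta_{1/2}+\alpha\delta_\theta$. Uncertainty between two such priors already forces both requirements.

\begin{theorem}\label{thm:lower}
Fix $\eps>0$. Let $K=2^N$, $T=2K$ and $R=\lfloor(1+\eps/8)N\rfloor$, with $N\to\infty$. Consider either of two settings:
\begin{enumerate}
\item[(i)] $L\to\infty$, $L\le K^{\eps/20}$, and the policy has at most $(2-\eps)R$ batches;
\item[(ii)] $L$ is fixed, and the policy has any number of batches.
\end{enumerate}
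There are constants $\delta,c>0$ such that, for all large $N$, every such policy with at most $T$ pulls has $\BRec(\pi^\theta)\le\OPT(\pi^\theta)-c$ for some $\theta\in\{1,1-\delta\}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In (i), about $\log_2K$ batches pass before the data reveal anything about $\theta$, and a good arm needs about $\log_2K$ pulls to be recognized. A policy with fewer than $2\log_2K$ batches must therefore begin screening before it knows which screen to use.

\section{Conclusion}

For the recall of a long shortlist, a one-arm LP describes what an informed policy can achieve. One algorithm reaches this value on every instance with the same budget. It needs twice as many batches, and in the worst case so does every other algorithm.

Several questions remain. The exponents in Theorem~\ref{thm:main} are large and have not been optimized, and we make no claim about numerical performance. We do not know whether $L=\eps^{-O(1)}$ suffices with about $(2+\eps)R$ batches, or whether the logarithms in Theorem~\ref{thm:oracle}(ii) can be removed. Finally, our proofs cover Bernoulli rewards only. They rest on sufficiency and monotone likelihood ratios, so other exponential families are a natural next case.

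\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with four lemmas that do not involve the pilots. A \emph{threshold rule} is a checkpoint rule that, at checkpoint $i$, rejects if $Z_i<\underline s_i$, accepts if $Z_i\ge\overline s_i$, and otherwise continues. Here $\underline s_i\le\overline s_i$.

\begin{lemma}\label{lem:thr}
Every mixture of threshold rules is monotone. For every prior $\pi$, some such mixture $\sigma^*$ has $\sC_\pi\le t$, $\sA_\pi\le\alpha$ and $\sV_\pi\ge\LP(\pi)-3\eps$.
\end{lemma}

\begin{proof}
For a threshold rule, the events that define $u_i$ and $a_i$ are preserved when a reward is changed from $0$ to $1$. The coupling of uniform subsets in Section~\ref{sec:lp} gives the first claim.

Take a rule that attains $\LP(\pi)$, and reject the arm if the rule asks for more than $H$ pulls. This can happen only if $H<R$, and then it has probability at most $t/(H+1)\le\eps\alpha$. So the value drops by at most $\eps$. Round $\tau$ up to a checkpoint, which multiplies it by at most $1+\eps$. Postpone any earlier acceptance to checkpoint $m$, which costs at most $\alpha r_m\le\eps t$. Thinning by $1/(1+2\eps)$ now gives a feasible checkpoint rule of value at least $\LP(\pi)-3\eps$.

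Let $\rho=d\pi^{\rm top}/d\pi$, which we take nondecreasing. On states of positive probability, define
\[
p_i(s)=\E\{\rho(\mu)\mid Z_i=s\},\qquad Q_if(s)=\E\{f(Z_{i+1})\mid Z_i=s\}.
\]
The posterior increases stochastically in $s$. Hence $p_i$ is nondecreasing and $Q_i$ preserves monotonicity. Also $Q_ip_{i+1}=p_i$. For $\lambda,\kappa\ge0$, the maximum of $\alpha\sV_\pi-\lambda\sA_\pi-\kappa\sC_\pi$ over checkpoint rules is $v_0$, where
\begin{equation}\label{eq:bell}
v_i=\max\{0,\ p_i-\lambda,\ Q_iv_{i+1}-\kappa d_i\}.
\end{equation}
The second entry is omitted for $i<m$, and the third for $i=M$. By backward induction, $v_i$ is nondecreasing, and $v_i-p_i$ is nonincreasing for $i\ge m$. An optimal rule rejects where $v_i=0$, otherwise accepts where $i\ge m$ and $v_i=p_i-\lambda$, and otherwise continues. This is a threshold rule.

Let $\sigma^*$ be the best feasible mixture of the finitely many threshold rules. By LP duality there are $\lambda,\kappa\ge0$ with
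\begin{equation}\label{eq:dual}
\alpha\sV_\pi(\sigma^*)=v_0+\lambda\alpha+\kappa t .
\end{equation}
The right side bounds $\alpha\sV_\pi$ for every feasible checkpoint rule, including the one constructed above.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose a rule has $\tau\le H$, $\sC_\pi\le(1+2\eps)t$ and $\sA_\pi\le(1+2\eps)\alpha$. Thin it by $1-5\eps$ and apply it independently to all arms. Suppose the means are either drawn independently from $\pi$, or fixed with $\pi_{\bmu}=\pi$. Then, with probability at least $1-1/(\eps^3L)$, at most $(1-\eps)T$ pulls are made and at most $L$ arms are accepted.
\end{lemma}

\begin{proof}
The two counts have means at most $(1-3\eps)T$ and $(1-3\eps)L$. Their variances are at most $HT\le T^2/(\eps L)$ and $L$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X$ be a sum of independent nonincreasing random functions from a finite set of integers to $[0,w]$. Let $\beta>0$ and $0<\eta\le1$. With probability at least $1-72w/(\eta^3\beta)$,
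\[
|X(s)-\E X(s)|\le\eta\{\E X(s)+\beta\}\quad\text{for all }s .
\]
\end{lemma}

\begin{proof}
We have $\mathrm{Var}\,X(s)\le w\E X(s)$. Group the points $s$ by the integer $q\ge0$ with $(1+\eta/3)^q\le1+\E X(s)/\beta<(1+\eta/3)^{q+1}$. By monotonicity, it is enough that the inequality hold with $\eta/3$ at the two ends of every group. By Chebyshev's inequality this fails with probability at most $\sum_q18w/\{\eta^2\beta(1+\eta/3)^q\}\le72w/(\eta^3\beta)$.
\end{proof}

Let $\Delta(x,y)$ be the total variation distance between $\mathrm{Bin}(H,x)$ and $\mathrm{Bin}(H,y)$. The next lemma shows that the block statistics determine a measure at the resolution of $H$ pulls. In the short tuning they use only $\eps H+k$ pulls or fewer.

\begin{lemma}\label{lem:dec}
Let $\zeta=\eps^5$, and use either tuning. Let $\nu,\nu'$ be measures on $[0,1]$ of mass at most $1$. Suppose $|(\nu-\nu')(\psi_b^l)|\le\zeta6^{-k}/10$ for $0\le b\le n$ and $1\le l\le k$. If $f:[0,1]\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz with respect to $\Delta$, then $|(\nu-\nu')(f)|\le(\Lambda+1)\zeta$.
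\end{lemma}

\begin{proof}
Fix $x<y$ with $\Delta(x,y)\ge\zeta$. We first find $b$ and a polynomial $U$ of degree at most $k$, with $|U|\le2$ on $[0,1]$, such that
\begin{equation}\label{eq:step}
\one_{[y,1]}-\zeta/4\le U\circ\psi_b\le\one_{[x,1]}+\zeta/4 .
\end{equation}
Let $P=\mathrm{Bin}(n,x)$, $P'=\mathrm{Bin}(n,y)$ and $w=\sqrt{xy}+\sqrt{(1-x)(1-y)}$. The Hellinger bound on total variation gives $\zeta^2\le1-w^{2H}$.

For the long tuning, take $U(p)=p$ and choose $b$ so that $\{s:P'(s)>P(s)\}=\{s:s\ge b\}$. The two errors of this test sum to $\sum_s\min\{P(s),P'(s)\}\le w^n\le e^{-1/(2\zeta)}\le\zeta/4$. This gives \eqref{eq:step}.

For the short tuning, Bernoulli's inequality gives $1-w^n\ge\zeta^2n/(2H)\ge\eps\zeta^2/(2k)$. Let $D$ be the maximum of $(\sqrt{P(S)}-\sqrt{P'(S)})^2$ over all half-lines $S$. On the support of $P'$, put $X=(1-\sqrt{P/P'})_+$. For $z>0$, the set $S=\{X\ge z\}$ is a half-line, and $P(S)\le(1-z)^2P'(S)$. Hence $P'(S)\le D/z^2$, and
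\[
\sum_s\big(\sqrt{P'(s)}-\sqrt{P(s)}\big)_+^2\le\int_0^12z\min(1,D/z^2)\,dz=D\{1+\log(1/D)\}\le3D^{2/3}.
\]
The same holds with $P$ and $P'$ exchanged. Adding the two bounds gives $1-w^n\le3D^{2/3}$. Therefore
\[
k\sqrt D\ge k^{1/4}(\eps\zeta^2/6)^{3/4}\ge4/\zeta .
\]
Write $\varphi(p)=2\arcsin\sqrt p$, so that $\cos\varphi(p)=1-2p$. Since sine and cosine are $1$-Lipschitz, some $b$ has $\varphi(\psi_b(y))-\varphi(\psi_b(x))\ge2\sqrt D$. Take the function on $[0,\pi]$ that rises linearly from $0$ to $1$ between these two angles and is constant elsewhere. Extend it evenly and $2\pi$-periodically.

By the Jackson--Favard theorem \citep[Chapter~7]{dl}, an even $2\pi$-periodic function with Lipschitz constant $\Lambda_0$ lies uniformly within $\pi\Lambda_0/(2k+2)$ of a cosine polynomial of degree at most $k$. Here the error is at most $1/(k\sqrt D)\le\zeta/4$. A cosine polynomial in $\varphi(p)$ is a polynomial in $p$ of the same degree, so \eqref{eq:step} follows.

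Expand $U$ in the Chebyshev polynomials $T_l(1-2p)$. Its coefficients have absolute value at most $4$. The absolute values of the monomial coefficients of $T_l(1-2p)$ sum to $T_l(3)\le6^l$, so those of $U$ sum to at most $5\cdot6^k$. The hypothesis also covers the constant term, since $\psi_0=1$. Thus \eqref{eq:step} gives $\nu[y,1]\le\nu'[x,1]+\zeta$.

Finally, $f$ is continuous. For $z\in[0,1]$, suppose the set $\{f\ge z+\Lambda\zeta\}$ is nonempty. Let $y$ be its least point, and let $x$ be the least point of $\{f\ge z\}$. If $x>0$, then $f(x)=z$ and so $\Delta(x,y)\ge\zeta$. If $x=0$, we compare total masses instead. In all cases $\nu(f\ge z+\Lambda\zeta)\le\nu'(f\ge z)+\zeta$. Integrate over $z$, and then exchange $\nu$ and $\nu'$.
\end{proof}

\noindent\textbf{The good event.} Fix $\bmu$, let $\pi=\pi_{\bmu}$, and drop the subscript $\pi$. If $H=0$, the value of $\sigma^*$ equals its size. Then $\LP(\pi)\le\alpha+3\eps$, while a random recommendation has recall $\alpha$. So assume $H\ge1$. We analyze EBLP without the limits on pulls and acceptances, and account for them at the end.

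Put $\beta_0=0$ and $\beta_i=\alpha\omega_i^{-4}$ for $i\ge1$. For $1\le i<M$ we have $(1+\eps)r_i\le r_{i+1}\le3r_i$. Also $r_{m+1}>\eps^2H$. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_i\omega_i=O(1/\eps),\quad
\sum_{i<M}d_i\beta_i+H\beta_m=O(t/\eps^2),\quad
\sum_{i\ge m}\beta_i=O(\alpha/\eps^2),\quad M-m+1\le\eps^{-2}.
\end{equation}
Condition on pilots $1,\dots,i'$. Then $\wh F_i$ is unbiased for the restriction of $F_i$ to $\{s\ge\ell_i\}$. Since $W_i$ is nondecreasing, $W_i\ge\eps_i$ on that set. Apply Lemma~\ref{lem:conc} with $w=1/(K\phi_i\eps_i)$. Except with probability $72\omega_i^2/(\eta^3\eps^2\phi_ML)$,
\begin{equation}\label{eq:tail}
|\wh F_i[s,\infty)-F_i[s,\infty)|\le\eta\{F_i[s,\infty)+\beta_i\}\quad\text{for all }s\ge\ell_i .
\end{equation}
A nondecreasing $f$ with values in $[0,1]$ is a mixture of indicators of half-lines. So \eqref{eq:tail} implies
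\begin{equation}\label{eq:mono}
|\wh F_i(f)-F_i(f\one_{[\ell_i,\infty)})|\le\eta\{F_i(f)+\beta_i\}.
\end{equation}
Both bounds hold trivially for $i=0$.

Define $\gamma$ and $g$ like $\wh\gamma$ and $\wh g$, with $F_M$ in place of $\wh F_M$. Define $G_{bl}$ like $\wh G_{bl}$, with $\gamma$ in place of $\wh\gamma$. Given pilots $1,\dots,m$, the function $\gamma$ is deterministic, and
\[
\E G_{bl}=\pi(g\psi_b^l)\le F_M(\gamma)\le\int_0^\infty\frac{\alpha^2\,dx}{(\alpha+x)^2}=\alpha .
\]
Apply Lemma~\ref{lem:conc} to $b\mapsto G_{bl}$ for each $l$, with $\beta=\alpha$. Except with probability $72k/(\eta^3\eps^2\phi_ML)$, we get $|G_{bl}-\pi(g\psi_b^l)|\le2\eta\alpha$ for all $b,l$.

Let $\mathcal E$ be the event that this bound and all the bounds \eqref{eq:tail} hold. In both tunings $\phi_M\ge\eps^{O(1)}$. Hence $\Prob(\mathcal E)\ge1-\eps$ under the stated conditions on $L$, for large enough $c_0$.

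On $\mathcal E$ we have $|\wh\gamma-\gamma|\le3\eta\gamma$, because $\beta_M=\alpha$. So the measure $d\nu=\wh g\,d\pi$ satisfies
\begin{equation}\label{eq:G}
|\wh G_{bl}-\nu(\psi_b^l)|\le9\eta\alpha\quad\text{for all }b,l .
\end{equation}
In particular $\wh\nu$ exists, and both $\nu$ and $\wh\nu$ have mass at most $2\alpha$. Since $\psi_b^l$ is $kn$-Lipschitz, rounding $\nu$ to a grid of mesh $\eta/(2kn)$ also gives a valid $\wh\nu$.

\begin{lemma}\label{lem:cover}
On $\mathcal E$ the following hold.
\begin{enumerate}
\item[(i)] Every affordable $i$-filter has cost at most $5t/\eps^2$. This uses \eqref{eq:tail} only for pilots $1,\dots,i'$.
\item[(ii)] Every admissible rule has $\sC\le(1+2\eps)t$, $\sA\le(1+2\eps)\alpha$, and $a_M\le\eps^2$ below $\ell_M$.
\item[(iii)] Some admissible rule has $\sV\ge\LP(\pi)-O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:sums} and \eqref{eq:mono}, the estimated cost of a filter of cost $x$ differs from $x$ by at most $\eta\{x+O(t/\eps^2)\}$. This proves (i). It also shows that every filter of cost at most $3t/\eps^2$ is affordable.

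Consider a monotone rule with $\sC\le2t$ and $\sA\le2\alpha$ that respects the floors before $i$. Its functions $u_0,\dots,u_{i'}$ form an $i$-filter, because nothing is accepted before checkpoint $m$. If $i'<m$, this filter costs at most $\sC$. If $i'=m$, it costs at most
\[
\sC+HF_m(u_m)\le\sC+H(\sA+\sC/r_{m+1})\le2t+2t/\eps+2t/\eps^2\le3t/\eps^2 .
\]
So it is affordable. By the minimality of $\ell_i$,
\begin{equation}\label{eq:cover}
\Prob(\text{not rejected at checkpoints }0,\dots,i'\mid Z_i=s)<\eps_i\quad\text{for }s<\ell_i .
\end{equation}

Next consider a monotone rule that respects all floors. Each integrand in \eqref{eq:lin} vanishes below its floor and is a difference of two nondecreasing functions. Moreover, $F_i(B_ia_{i-1})\le F_i(a_i)\le\sA$. By \eqref{eq:sums} and \eqref{eq:mono},
\[
|\wh\sA-\sA|\le O(\eta/\eps^2)(\sA+\alpha),\qquad
|\wh\sC-\sC|\le\eta\{\sC+2H\sA+O(t/\eps^2)\}.
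\]
Since $\eta\le\eps^6$, these give the first two bounds in (ii). The third is \eqref{eq:cover} with $i=M$. They also show that such a rule is admissible whenever $\sC\le t$ and $\sA\le\alpha$.

For (iii), start from the rule $\sigma^*$ of Lemma~\ref{lem:thr}. For $i=1,\dots,M$ in turn, replace both thresholds at checkpoint $i$ by their maxima with $\ell_i$, in every component. The result remains a mixture of threshold rules, and its cost and size do not increase. By \eqref{eq:cover}, step $i$ lowers $h(\mu)$ by at most $\eps_i$ for every $\mu$. The final rule is admissible, and $\sum_i\eps_i=O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:value}
On $\mathcal E$, every admissible rule has $|\sV_{\wh\pi}-\sV_\pi|=O(\eps)$.
\end{lemma}

\begin{proof}
Monotonicity gives $a_M(s)F_M[s,\infty)\le\sA\le2\alpha$. Since $a_M\le1$, it follows that $a_M\le3\sqrt\gamma$ on $\{s\ge\ell_M\}$. With Lemma~\ref{lem:cover}(ii) we get $a_M\le\eps^2+4\sqrt{\wh\gamma}$ everywhere. By Jensen's inequality, $h\le\eps^2+4\sqrt{\wh g}$. So $h\le5\eps$ wherever $\wh g\le\eps^2$.

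As $h$ is nondecreasing, every finite measure $\pi'$ satisfies
\[
\sV_{\pi'}=\min_{\lambda\ge0}\big\{\lambda+\pi'((h-\lambda)_+)/\alpha\big\}.
\]
Restricting to $\lambda\ge5\eps$ raises this minimum by at most $5\eps$. For such $\lambda$, put $f_1=(h-\lambda)_+$ and $f_2=1-\eps^2/\max(\wh g,\eps^2)$. Since $f_1$ vanishes where $\wh g\le\eps^2$,
\[
(\pi-\wh\pi)(f_1)=\eps^{-2}(\nu-\wh\nu)(f_1-f_1f_2).
\]
The functions $h$ and $\wh g$ are nondecreasing and $1$-Lipschitz for $\Delta$. Hence $f_1$ and $f_1f_2$ are nondecreasing, $[0,1]$-valued and $2\eps^{-2}$-Lipschitz. By \eqref{eq:G}, Lemma~\ref{lem:dec} applies to $\nu/(2\alpha)$ and $\wh\nu/(2\alpha)$. The last display is therefore $O(\eps^{-4}\zeta\alpha)=O(\eps\alpha)$, uniformly in $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cover} and~\ref{lem:value}, on $\mathcal E$ the thinned rule of stage 2 has value at least $\LP(\pi)-O(\eps)$. Stage 2 uses fresh rewards, so this value is the conditional expectation of the fraction of $J^*$ that is accepted. That fraction is at most $1$. It therefore suffices to bound the probability of aborting by $O(\eps)$.

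Count the pulls of pilot $i$ only when \eqref{eq:tail} holds for pilots $1,\dots,i'$. By Lemma~\ref{lem:cover}(i), their expected number is at most $5\phi_iT/\eps^2$. The extra blocks multiply this by at most $1+kn/H$, since each arm in $\mathcal P_M$ has already had $H$ pulls. The sum over $i$ is $O(\eps^2T)$. So, except with probability $O(\eps)$, the event $\mathcal E$ holds and stage 1 uses at most $\eps T$ pulls. Lemmas~\ref{lem:run} and~\ref{lem:cover}(ii) handle stage 2.

The successive pilots take $\sum_{i\le m}r_i\le2r_m/\eps\le2\eps H$ batches. The simultaneous pilots and the blocks take $H+kn$, and stage 2 takes $H$. The total is at most $(2+2\eps)R+kn$, which gives both bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle} and Corollary~\ref{cor}}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(i)]
Generate $\mu_j$ as a nonincreasing function of a uniform variable $U_j$, independently over $j$. We may take $J^*$ to index the $L$ smallest $U_j$. The set $J^\circ=\{j:U_j\le\alpha\}$ contains $J^*$ or is contained in it. Hence $\E|J^*\triangle J^\circ|=\E\big||J^\circ|-L\big|\le\sqrt L$.

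Given a policy, form a rule by placing one real arm at a random index and simulating the other arms from $\pi$. This rule is feasible and has value $\E|\wh J\cap J^\circ|/L$. So $\OPT(\pi)\le\LP(\pi)+L^{-1/2}$. Conversely, Lemmas~\ref{lem:thr} and~\ref{lem:run} give a $(T,R)$-policy with Bayesian recall at least $\LP(\pi)-O(\eps+\eps^{-3}L^{-1}+L^{-1/2})$. Take $\eps=L^{-1/4}$; bounded $L$ is absorbed in the constant.

For the last claim, evaluate $\sigma^*$ under $\pi_{\bmu}$. Thinning shows that
\[
\LP(\pi_{\bmu})\ge\sV_{\pi_{\bmu}}-(\sC_{\pi_{\bmu}}/t-1)_+-(\sA_{\pi_{\bmu}}/\alpha-1)_+ .
\]
The first term has mean at least $\sV_\pi-L^{-1/2}$. The two ratios have means at most $1$ and variances at most $1/(\eps L)$ and $1/L$. Taking expectations completes the proof.
\end{proof}

For part (ii), let $\pi=\pi_{\bmu}$. The lower bound follows from Lemmas~\ref{lem:thr} and~\ref{lem:run} as above. For the upper bound we may assume $L<K$, since otherwise $\LP(\pi)=1$.

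Index the means in nondecreasing order by \emph{sources} $e=1,\dots,K$. Each source has its own reward sequence. Arm $j$ receives source $e_j$, where $(e_j)$ is a uniform permutation. Put $y(e)=\one\{e>K-L\}$; we may take $J^*=\{j:y(e_j)=1\}$. The recall of a fixed policy is continuous in the ordered means. So is $\LP(\pi)$, because cost, size and value are equicontinuous over rules and small violations are removed by thinning. We may therefore assume that all means lie in $(0,1)$.

Fix a checkpoint $i$, and let $z_j$ be the sum of the first $r_i$ rewards of arm $j$. Put
\[
\pi_z(e)=\Prob(e_j=e\mid z_j=z)\propto\mu_e^z(1-\mu_e)^{r_i-z},\qquad p(z)=\pi_z(y)=p_i(z).
\]
An \emph{opening strategy} sees the first $r_i$ rewards of all arms. It then opens the arms one at a time in an adaptive order. Opening an arm reveals its source and all its rewards.

\begin{lemma}\label{lem:open}
Let $f(z,e)\in[0,1]$ be nondecreasing in each argument, and put $\bar f(z)=\pi_z(f(z,\cdot))$. Suppose $\bar f\le p$ and $f-\bar f\le1-p$. Let $\xi=\{\log(2K)/L\}^{1/3}\le1/4$. For every opening strategy and every random set $S$ of consecutively opened arms,
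\[
\E\sum_{j\in S}\{f(z_j,e_j)-\bar f(z_j)\}\le O(\xi L).
\]
\end{lemma}

\begin{proof}
Note that $\E\sum_jp(z_j)=L$. The arms with $p(z_j)<\xi\alpha$ contribute at most $\E\sum_jf(z_j,e_j)\one\{p(z_j)<\xi\alpha\}\le\xi L$. The arms with $p(z_j)>1-\xi$ contribute at most $\xi$ each, and their expected number is at most $2L$.

Both $p$ and $\bar f$ are nondecreasing. Split the remaining values of $z$ into $O(\xi^{-1}\log(2K))$ intervals, on each of which $\log\{p/(1-p)\}$ and $\log(\bar f+\xi\alpha)$ vary by at most $\xi$. Fix one such interval $I=[z_-,z_+]$. Write $\pi_\pm=\pi_{z_\pm}$, $p_I=p(z_-)$ and $f_+=f(z_+,\cdot)$. Since $\bar f(z_-)+\xi\alpha\le2p_I$,
\begin{equation}\label{eq:bin}
\bar f(z_+)-\bar f(z_-)=O(\xi p_I).
\end{equation}

\emph{A common component.} The ratio $\Gamma=\pi_+/\pi_-$ is nondecreasing in $e$. Let $\Gamma_0$ and $\Gamma_1$ be its $\pi_-$-averages over $\{y=0\}$ and $\{y=1\}$. Then $\Gamma_0\le1\le\Gamma_1$ and $\Gamma_1/\Gamma_0\le\exp(\xi)$. On $\{y=0\}$ we have $(1-\Gamma)_+\le\Gamma_1-\Gamma$, and on $\{y=1\}$ we have $(1-\Gamma)_+\le1-\Gamma_0$. So the measure $\chi=\min(\pi_-,\pi_+)$ has mass
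\[
|\chi|\ge1-(\Gamma_1-\Gamma_0)\ge1-2\xi .
\]
Since $z\mapsto\log\pi_z(e)$ is concave, $\chi\le\pi_z$ for all $z\in I$. The functions $f_+$ and $\min(1,\Gamma)$ are nondecreasing, so they are nonnegatively correlated under $\pi_-$. Hence, for $z\in I$,
\[
(1-2\xi)\bar f(z_-)\le\chi(f_+)\le\pi_z(f_+)\le\bar f(z_+).
\]
Put $\theta_I=\chi(f_+)/|\chi|$. With \eqref{eq:bin} we obtain
\begin{equation}\label{eq:split}
(\pi_z-\chi)(f_+)=O(\xi p_I),\qquad \theta_I\le\bar f(z)+O(\xi p_I).
\end{equation}

Mark each arm with $z_j\in I$ independently with probability $\chi(e_j)/\pi_{z_j}(e_j)$. The strategy does not see the marks. By \eqref{eq:split}, the unmarked arms of all intervals contribute $O(\xi L)$ in expectation. A marked arm contributes at most $x(e_j)+O(\xi p_I)$, where $x=f_+-\theta_I$. The second terms again have expected total $O(\xi L)$.

\emph{The marked arms are exchangeable.} Let $\mathcal R_I$ be the set of sources of the marked arms of $I$. Condition on the following: the first $r_i$ rewards of each arm; the set of marked arms of $I$; the sources of all other arms; the later rewards of each source; and the randomness of the strategy. The likelihood of an assignment of $\mathcal R_I$ to the marked arms is proportional to $\prod_j\chi(e_j)$, which is the same for all assignments. So the strategy encounters the elements of $\mathcal R_I$ in uniformly random order.

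For real numbers $x_1,\dots,x_q$ in random order, the expected largest absolute partial sum is at most $|\sum x_l|+O(\sqrt{\sum x_l^2})$. To see this, center the numbers. The $l$th partial sum divided by $q-l$ is then a martingale. Doob's inequality bounds the first half of the sequence, and symmetry bounds the second.

The events $\{e\in\mathcal R_I\}$ are independent and have probabilities $KF_i(I)\chi(e)$. Thus $\sum_{e\in\mathcal R_I}x(e)$ has mean zero, and its variance is at most
\[
\E\sum_{e\in\mathcal R_I}x(e)^2\le KF_i(I)\chi(f_+)=O\{KF_i(I)p_I\}.
\]
The sum of $x(e_j)$ over the marked arms of $I$ in $S$ is a difference of two partial sums. Its expectation is therefore at most $O(\sqrt{KF_i(I)p_I})$. Finally, $\sum_IKF_i(I)p_I\le L$. By the Cauchy--Schwarz inequality, the total over all intervals is $O(\sqrt{L\xi^{-1}\log(2K)})=O(\xi L)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:oracle}(ii)]
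Take $\eps=\{\xi\log(2R)\}^{1/2}$. We may assume that it is small, since otherwise the claim is trivial. Derive \eqref{eq:bell} and \eqref{eq:dual} with acceptance allowed at every checkpoint, that is, with $m$ replaced by $0$. Then $v_0+\lambda\alpha+\kappa t\le\alpha\LP(\pi)\le\alpha$, so $\lambda\le1$ and $\kappa T\le L$. By induction,
\begin{equation}\label{eq:vb}
\max(0,p_i-\lambda)\le v_i\le\min(p_i,1-\lambda).
\end{equation}

Consider any $(T,R)$-policy, and let $N_j$ be its number of pulls of arm $j$. At most $\eps L$ arms have $N_j>H$. Delete them from $\wh J$ to obtain $J'$. Let $\iota_j$ be the first index $i$ with $r_i\ge\min(N_j,H)$, so that $\sum_jr_{\iota_j}\le(1+\eps)T$. Write $Z_{ji}$ for the variable $Z_i$ of arm $j$. By \eqref{eq:bell},
\[
\one\{j\in J'\}\{p_{\iota_j}(Z_{j\iota_j})-\lambda\}\le v_{\iota_j}(Z_{j\iota_j})
\le v_0+\kappa r_{\iota_j}+\sum_{i<\iota_j}\{v_{i+1}(Z_{j,i+1})-Q_iv_{i+1}(Z_{ji})\}.
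\]
Summing over $j$ gives
\begin{align*}
|\wh J\cap J^*|\le L\{\LP(\pi)+2\eps\}
&+\sum_{i<M}\ \sum_{j:N_j>r_i}\{v_{i+1}(Z_{j,i+1})-Q_iv_{i+1}(Z_{ji})\}\\
&+\sum_{i\le M}\ \sum_{j\in J':\iota_j=i}\{y(e_j)-p_i(Z_{ji})\}.
\end{align*}

Fix $i$. An opening strategy can simulate the policy by opening arm $j$ when its $(r_i+1)$th reward is requested. After the simulation it opens the arms $j\in J'$ with $\iota_j=i$, and then all the rest. Each of the two inner sums is thus over consecutively opened arms.

For the second inner sum, apply Lemma~\ref{lem:open} with $f(z,e)=y(e)$. For the first, note that the event $\{N_j>r_i\}$ does not depend on the later rewards of arm $j$. In expectation we may therefore replace $v_{i+1}(Z_{j,i+1})$ by $f(Z_{ji},e_j)$, where $f(z,e)=\E v_{i+1}(z+\mathrm{Bin}(d_i,\mu_e))$. Then $\bar f=Q_iv_{i+1}$, and \eqref{eq:vb} verifies the hypotheses of Lemma~\ref{lem:open}.

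Since $M+1=O(\eps^{-1}\log(2R))$, the recall is at most $\LP(\pi)+O(\eps+\xi\eps^{-1}\log(2R))=\LP(\pi)+O(\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), use the short tuning. Let $\eps\to0$ so slowly that $L\ge\exp(\eps^{-c_0})$ and $\eps^{-c_0}=o(R)$. For (ii), take $R=T$ and use the long tuning with $\eps=L^{-1/c_0}$. Averaging Theorem~\ref{thm:main} over $\bmu$ and applying Theorem~\ref{thm:oracle}(i) gives the Bayesian statements. Theorem~\ref{thm:oracle}(ii) gives the remaining one.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The following lemma says that a cheap rule which keeps an arm of mean $1$ must nearly always stop at the first failure.

\begin{lemma}\label{lem:rigid}
Let $\tau$ be a randomized stopping time for one arm, with $\E_{1/2}\tau\le2$ and $\Prob_1(\tau\ge n_0)\ge1-x$. Then for all $q\ge1$,
\[
\Prob_{1-\delta}(\tau>q)\le(1-\delta)^q+2^{q+1}(x+2^{-n_0}).
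\]
\end{lemma}

\begin{proof}
Let $E$ be the event that $\tau>q$ and the first $q$ rewards include a zero. Separating the all-ones path in $\sum_{r\ge0}\Prob_{1/2}(\tau>r)$ gives
\[
2\ge(1-x)\sum_{r<n_0}2^{-r}+\Prob_{1/2}(E).
\]
So $\Prob_{1/2}(E)\le2(x+2^{-n_0})$. The likelihood ratio of $q$ rewards against a fair coin is at most $2^q$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta\in(0,1/8]$ with $(1+\eps/8)\{1-\mathrm{Ent}(2\delta)\}>1$, where $\mathrm{Ent}$ is the binary entropy in bits. Call an arm of mean $\theta$ \emph{good} and an arm of mean $1/2$ \emph{fair}. Let $G\sim\mathrm{Bin}(K,\alpha)$ be the number of good arms. Given the means and the output, a good arm belongs to $J^*$ with probability $\min(1,L/G)$. A fair arm does so with probability at most $L/(K-L)=o(1)$.

\smallskip\noindent\emph{Informed policies.} For $\theta=1$, take $\lfloor(1-1/N)K\rfloor$ arms. Stop each at its first failure, and accept it after $R$ successes.

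For $\theta=1-\delta$, take $\lfloor K/9\rfloor$ arms. Stop each as soon as its sample mean is below $3/4$. Accept it if it reaches $R$ pulls with sample mean at least $1-2\delta$. A fair arm then costs at most $\sum_{r\ge0}e^{-r/8}\le9$ pulls on average. The failure frequency of a good arm is a reverse martingale, so it ever exceeds $1/4$ with probability at most $4\delta$. Hence a sampled good arm is accepted with probability at least $1/2-o(1)$.

Both policies recommend up to $L$ accepted arms and abort if the budget runs out. By Chebyshev's inequality this happens with probability $o(1)$. The expected number of accepted fair arms is at most $K2^{-R\{1-\mathrm{Ent}(2\delta)\}}=o(1)$.

Consequently $\OPT(\pi^{1-\delta})\ge c_1$ for large $N$, with $c_1=1/20$ in setting (i) and $c_1=e^{-L}/20$ in setting (ii). Under $\pi^1$, no policy can recommend more than $\min(G,L)$ good arms, and the informed policy falls short of this by $o(L)$ in expectation. In setting (i) this gives $\OPT(\pi^1)\to1$.

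\smallskip\noindent\emph{Two bounds for any policy.} We may relabel the arms at random, so that the policy is symmetric. Let $N_1$ be its number of pulls of arm 1. A change of measure gives
\begin{equation}\label{eq:few}
\Prob(1\in\wh J,\ N_1\le r\mid\text{arm 1 is good})\le2^r\alpha/(1-\alpha).
\end{equation}
Next, compare the law under $\pi^\theta$ of the first $r$ rewards of arms $2,\dots,K$ with their law when all these arms are fair. The $\chi^2$ divergence is at most
\begin{equation}\label{eq:chi}
(1+\alpha^22^r)^K-1 .
\end{equation}

\smallskip\noindent\emph{Setting (i).} Let $r'=\lfloor(1-\eps/4)N\rfloor$ and $r''=\lfloor(1-\eps/8)N\rfloor$. Since $L\le K^{\eps/20}$, the bound \eqref{eq:chi} is $o(1)$ at $r'$, and the bound \eqref{eq:few} is $o(1)$ at $r''$.

Let $\tau$ be the number of pulls of arm 1 in the first $r'$ batches when all other arms are fair. This is a randomized stopping time for arm 1. Symmetry and the budget give $\E_{1/2}\tau\le2$. An arm with more than $r''$ pulls receives at least $n_0=\lfloor r''+r'-(2-\eps)R\rfloor$ of them in the first $r'$ batches, and $n_0\ge3\eps N/8-3\to\infty$. Therefore, for both values of $\theta$,
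\[
\BRec(\pi^\theta)\le\Prob(1\in\wh J\mid\text{arm 1 is good})+o(1)\le\Prob_\theta(\tau\ge n_0)+o(1).
\]
Suppose $\BRec(\pi^1)>\OPT(\pi^1)-c$. For fixed $q$, Lemma~\ref{lem:rigid} then gives
\[
\BRec(\pi^{1-\delta})\le(1-\delta)^q+2^{q+1}c+o(1).
\]
Choose $q$, and then $c\le c_1/2$, so that the right side is eventually below $c_1/2$.

\smallskip\noindent\emph{Setting (ii).} Now let $\tau$ be the total number of pulls of arm 1 when all other arms are fair. Again $\E_{1/2}\tau\le2$. Suppose $\BRec(\pi^1)>\OPT(\pi^1)-c$. Since $\Prob(G=1)\to Le^{-L}$, the policy must recommend a lone good arm with probability at least $1-ce^L-o(1)$. It does so with fewer than $n_0=\lfloor N/2\rfloor$ pulls of that arm with probability at most $2^{n_0}\alpha=o(1)$. Lemma~\ref{lem:rigid} gives
\[
\Prob_{1-\delta}(\tau>q)\le x_q+o(1),\qquad x_q=(1-\delta)^q+2^{q+1}ce^L .
\]

Modify the model $\pi^{1-\delta}$ so that every good arm becomes fair after $q$ pulls. By \eqref{eq:chi}, the entire reward sequences of arms $2,\dots,K$ are now within $o(1)$ of fair sequences in total variation. So the expected number of good arms pulled more than $q$ times is at most $Lx_q+o(1)$.

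The modified and original models can be coupled to agree until such a pull occurs. Hence it occurs with probability at most $Lx_q+o(1)$ in the original model as well. With \eqref{eq:few} at $r=q$, this gives $\BRec(\pi^{1-\delta})\le Lx_q+o(1)$. Choose $q$, and then $c\le c_1/2$, so that $Lx_q<c_1/2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Audibert et~al.(2010)]{abm} J.-Y. Audibert, S.~Bubeck, and R.~Munos. Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.
\bibitem[Cao et~al.(2023)]{cao} S.~Cao, S.~He, R.~Jiang, J.~Xu, and H.~Yuan. Best arm identification in batched multi-armed bandit problems. arXiv:2312.13875, 2023.
\bibitem[Carpentier and Locatelli(2016)]{cl} A.~Carpentier and A.~Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In \emph{COLT}, 2016.
\bibitem[Chen et~al.(2017a)]{cczz} J.~Chen, X.~Chen, Q.~Zhang, and Y.~Zhou. Adaptive multiple-arm identification. In \emph{ICML}, 2017.
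\bibitem[Chen et~al.(2017b)]{clq} L.~Chen, J.~Li, and M.~Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. In \emph{AISTATS}, 2017.
\bibitem[Degenne(2023)]{degenne} R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{COLT}, 2023.
\bibitem[DeVore and Lorentz(1993)]{dl} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Donoho and Jin(2004)]{dj} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 32, 2004.
\bibitem[Du et~al.(2019)]{du} S.~Du, A.~Krishnamurthy, N.~Jiang, A.~Agarwal, M.~Dud\'ik, and J.~Langford. Provably efficient RL with rich observations via latent state decoding. In \emph{ICML}, 2019.
\bibitem[Garivier and Kaufmann(2016)]{gk} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.
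\bibitem[Girshick et~al.(1946)]{gms} M.~Girshick, F.~Mosteller, and L.~Savage. Unbiased estimates for certain binomial sampling problems with applications. \emph{Annals of Mathematical Statistics}, 17, 1946.
\bibitem[Goldberger(2026)]{goldberger} M.~Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
\bibitem[Goldberger and Rudi(2026)]{gr} M.~Goldberger and N.~Rudi. A simple and general approach to top-$k$ selection. arXiv:2610.26407, 2026.
\bibitem[Greenshtein and Ritov(2009)]{gri} E.~Greenshtein and Y.~Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. In \emph{Optimality: The Third Erich L. Lehmann Symposium}, 2009.
\bibitem[Gu and Koenker(2023)]{guk} J.~Gu and R.~Koenker. Invidious comparisons: Ranking and selection as compound decisions. \emph{Econometrica}, 91, 2023.
\bibitem[Guha and Munagala(2013)]{gm} S.~Guha and K.~Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
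\bibitem[Hannan and Robbins(1955)]{hr} J.~Hannan and H.~Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. \emph{Annals of Mathematical Statistics}, 26, 1955.
\bibitem[Jamieson and Jain(2018)]{jj} K.~Jamieson and L.~Jain. A bandit approach to sequential experimental design with false discovery control. In \emph{NeurIPS}, 2018.
\bibitem[Jun et~al.(2016)]{jun} K.-S. Jun, K.~Jamieson, R.~Nowak, and X.~Zhu. Top arm identification in multi-armed bandits with batch arm pulls. In \emph{AISTATS}, 2016.
\bibitem[Lee and Valiant(2021)]{lv} J.~Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021.
\bibitem[Li et~al.(2018)]{hyperband} L.~Li, K.~Jamieson, G.~DeSalvo, A.~Rostamizadeh, and A.~Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. \emph{Journal of Machine Learning Research}, 18, 2018.
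\bibitem[Nummelin(1978)]{nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43, 1978.
\bibitem[Pensia et~al.(2024)]{pjl} A.~Pensia, V.~Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. \emph{IEEE Transactions on Information Theory}, 70, 2024.
\bibitem[Robbins(1951)]{robbins} H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Second Berkeley Symposium}, 1951.
\bibitem[Tian et~al.(2017)]{tkv} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
\bibitem[Yao et~al.(2026)]{yao} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

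\end{document}
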